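# The Weights Matter: A Direct Proof of the Asymptotic Geometry of the Spread Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *The Details Matter: Preventing Class Collapse in Supervised Contrastive Learning* splits the large-batch limit of the loss $L_{spread}$ into three terms and identifies the embeddings that minimize each. The hard term is uniformity, whose logarithm lies between two expectations. Earlier proofs for this term obtain a minimizer by compactness and then determine its structure. We replace that argument with one chain of inequalities: divide the embedding distribution by its own kernel density, subtract the uniform distribution, and expand a square. The only estimates needed are $2ab\le a^2+b^2$ and $\log t\le t-1$. With short known arguments for the other parts, which we include, this gives a self-contained proof of the whole theorem, including the minimum values and the equality cases.

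## 1 Introduction

Supervised contrastive learning can send every point of a class to the same embedding. To counter this, Anonymous (n.d.), which we call the *source paper*, adds a class-conditional InfoNCE term to a supervised contrastive loss. Its Theorem 1 shows that the resulting loss, suitably normalized, converges to $L_{align}+L_{uniform}+L_{neg}$. These terms are minimized, respectively, by collapsed classes, by uniformly spread classes, and by classes collapsed onto a regular simplex.

That proof rests on two long variational arguments. For $L_{uniform}$, it invokes Wang & Isola (2020), who use weak compactness, a first variation, a limit over sets of positive measure, and a theorem on Gaussian energy. For $L_{neg}$, it repeats the variational steps for pairs of measures and then checks KKT conditions. A short route to the simplex is now known (Jiang et al., 2023). For uniformity, even the recent self-contained proof of Zhao et al. (2026) starts from the existence and structure of minimizers.

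In this paper, we prove the theorem with no variational argument.

In Section 3, we present the new step, a reweighting that bounds the uniformity term of an arbitrary distribution directly. It needs no existence theorem, no differentiation, and no spherical harmonics.

In Section 4, we state the full theorem and describe how each part follows. We credit earlier work in Section 5 and conclude in Section 6. The complete proof is in Appendix B.

## 2 Background

We recall the source paper's data model (Section 2.1) and its population loss (Section 2.2).

### 2.1 Data Setup

A labeled anchor $(x,y)$ is drawn from $\mathcal P$, with $y$ uniform on $\{1,\dots,K\}$ and $K\ge2$. Let $\mathcal P_i$ be the law of $x$ given $y=i$. Given the labeled anchor, we independently draw positives, negatives, and an augmentation:

$$x^+\sim\mathcal P_y,\qquad x^-\sim\frac1{K-1}\sum_{j\ne y}\mathcal P_j,\qquad x^{aug}\sim p_a(\cdot|x).$$

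The label need not be a function of $x$. Strata do not enter the theorem.

### 2.2 Supervised Contrastive Loss

An encoder is a measurable map $f:\mathcal X\to\mathbb S^{d-1}$. Fix $\tau>0$ and $\alpha\in[0,1]$, and put $\sigma(x,x')=f(x)^\top f(x')/\tau$. With conditionally i.i.d. negatives $x_j^-$ and positives $x_j^+$, the population loss is

$$
\begin{aligned}
L_{spread}(f,n^+,n^-)={}&\alpha\,\mathbb E\left[-\log\frac{e^{\sigma(x,x^+)}}{e^{\sigma(x,x^+)}+\sum_{j=1}^{n^-}e^{\sigma(x,x_j^-)}}\right]\\
&+(1-\alpha)\,\mathbb E\left[-\log\frac{e^{\sigma(x,x^{aug})}}{e^{\sigma(x,x^{aug})}+\sum_{j=1}^{n^+}e^{\sigma(x,x_j^+)}}\right].
\end{aligned}\tag{1}
$$

**Embedding Distributions** Let $\mu_i$ be the law of $f(x)$ given $y=i$, and let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$. Class $i$ *collapses* to $v_i$ if $\mu_i$ is the point mass at $v_i$. Unit vectors $v_1,\dots,v_K$ form a *regular simplex* if they sum to zero and $v_i^\top v_j$ has the same value for all $i\ne j$. This value is $-1/(K-1)$, since $v_i^\top\sum_jv_j=0$.

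**Realizability** The source paper assumes $K\le d+1$, so that a regular simplex exists. It also assumes an infinitely powerful encoder, which its proof uses to choose the $\mu_i$ freely. Our inequalities hold without these assumptions, whose only role is to make the equality cases attainable.

## 3 Method

We first locate the difficulty in the uniformity term (Section 3.1) and then remove it (Section 3.2).

### 3.1 Theoretical Motivation

For a probability measure $\mu$ and a finite signed measure $\eta$ on the sphere, define

$$k(u,v)=e^{u^\top v/\tau},\qquad U_\mu(u)=\int k(u,v)\,d\mu(v),\qquad Q(\eta)=\iint k(u,v)\,d\eta(u)\,d\eta(v).$$

By orthogonal invariance, $U_\omega$ is a constant, which we call $c$. The goal is to show that $\int\log U_\mu\,d\mu\ge\log c$.

The quadratic analogue is easy. The form $Q$ is a sum of squares, so $Q(\mu)-c=Q(\mu-\omega)\ge0$. But Jensen's inequality gives $\int\log U_\mu\,d\mu\le\log Q(\mu)$, which points the wrong way. Wang & Isola (2020) use their variational argument to produce a minimizer at which this inequality is tight.

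### 3.2 Reweighting the Embeddings

We instead evaluate $Q$ at a different measure. Give each point $u$ the weight

$$w(u)=c/U_\mu(u),$$

so that points in crowded regions count for less. Then $w^2U_\mu=cw$, which bounds the quadratic part of $Q(w\mu-\omega)$ by a term linear in $w$. What remains is a multiple of $\int(1-w)\,d\mu$, and $1-w$ is the tangent line lying below $-\log w$.

**Lemma 1.** *Every Borel probability measure $\mu$ on $\mathbb S^{d-1}$ satisfies $\int\log U_\mu\,d\mu\ge\log c$, with equality if and only if $\mu=\omega$.*

The statement is due to Wang & Isola (2020). Our contribution is the proof in Appendix B.1.

## 4 Theoretical Analysis

We now state Theorem 1 of the source paper, with the minimum values and converses added. Inner expectations are conditional on the labeled anchor.

**Theorem 1.** *For every encoder $f$,*

$$\lim_{n^+,n^-\to\infty}\Big[L_{spread}(f,n^+,n^-)-(1-\alpha)\log n^+-\alpha\log n^-\Big]=L_{align}(f)+L_{uniform}(f)+L_{neg}(f),$$

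*where the three terms are defined and bounded as follows.*

1. $L_{align}(f)=-\alpha\,\mathbb E[\sigma(x,x^+)]-(1-\alpha)\,\mathbb E[\sigma(x,x^{aug})]$ *is at least $-1/\tau$. Equality holds when each class, together with its augmentations, collapses to one embedding.*

2. $L_{uniform}(f)=(1-\alpha)\,\mathbb E\big[\log\mathbb E_{x^+}e^{\sigma(x,x^+)}\big]$ *is at least $(1-\alpha)\log c$. Equality holds when $\mu_i=\omega$ for every class $i$.*

3. $L_{neg}(f)=\alpha\,\mathbb E\big[\log\mathbb E_{x^-}e^{\sigma(x,x^-)}\big]$ *is at least $-\frac{\alpha}{\tau(K-1)}$. Equality holds when the classes collapse to the vertices of a regular simplex.*

*These conditions are also necessary for equality, provided $0<\alpha<1$ in part 1, $\alpha<1$ in part 2, and $\alpha>0$ in part 3.*

Appendix B.2 gives the proof. The limit follows from the law of large numbers, and part 1 from the nonnegativity of squared distances. Part 2 is Lemma 1 applied to each class. In part 3, Jensen's inequality on the inner expectation is tight at the simplex and reduces the problem to the class means.

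## 5 Related Work and Discussion

In **contrastive learning**, the closest work is Wang & Isola (2020), whose arguments for the limit and for alignment we reuse. Zhao et al. (2026, Lemma 4) reprove the statement of Lemma 1 through an analysis of minimizers. Our proof never considers a minimizer, and it proves the one kernel fact it needs in a single display. Chen et al. (2022) restate the termwise result for two classes and study the minimizers of the sum, a question that Theorem 1 does not address.

Our treatment of the **simplex** is not new. It is the Jensen and class-means computation of Jiang et al. (2023, Theorem 2), applied to $L_{neg}$. Related arguments appear in Lu & Steinerberger (2020) and Graf et al. (2021). It proves global optimality for every $K$, whereas a KKT check on this nonconvex problem shows only stationarity.

In the theory of **maximum diversity**, $-\int\log U_\mu\,d\mu$ is the entropy of order one, and $1/U_\mu$ is called atypicality. Leinster & Meckes (2016) show that one distribution on a finite set maximizes the entropies of all orders, and Leinster & Roff (2019) extend this to compact spaces. The inequality in Lemma 1 can be deduced from the latter theorem, whose proof is again variational. Leinster and Meckes also divide $\mu$ by $U_\mu$, in the case where $U_\mu$ is already known to be constant on the support of $\mu$. We perform this division for every $\mu$.

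The individual **tools** are classical. Positivity of $Q$ goes back to Schoenberg (1942), and expanding $Q(\mu-\omega)$ is standard in energy minimization (Borodachov et al., 2019). Inequality (3) below is the nonnegativity of a weighted graph Laplacian. The weight $w$ is the analogue of the reciprocal-degree weight in the bound of Caro (1979) and Wei (1981), used here as a test vector in a quadratic form in the manner of Motzkin & Straus (1965). We know of no earlier proof of Lemma 1 that combines these tools.

## 6 Conclusion

We have proved the asymptotic theorem for $L_{spread}$ by bounding each term directly. The uniformity term, previously handled by a variational argument over measures, follows from $Q(w\mu-\omega)\ge0$ for one explicit weight $w$.

**Reproducibility Statement** The proofs rely on no result from the works cited above. They use the strong law of large numbers, bounded convergence, Fubini's theorem, and Jensen's inequality. Uniqueness in Lemma 1, which the source theorem does not claim, also uses the Weierstrass approximation theorem.

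## References

Anonymous. The details matter: Preventing class collapse in supervised contrastive learning. Manuscript under double-blind review, n.d.

S. V. Borodachov, D. P. Hardin, and E. B. Saff. *Discrete Energy on Rectifiable Sets*. Springer, 2019.

Y. Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

M. F. Chen, D. Y. Fu, A. Narayan, M. Zhang, Z. Song, K. Fatahalian, and C. Ré. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. arXiv:2204.07596, 2022.

F. Graf, C. Hofer, M. Niethammer, and R. Kwitt. Dissecting supervised contrastive learning. In *ICML*, 2021.

R. Jiang, T. Nguyen, S. Aeron, and P. Ishwar. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139, 2023.

T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18, 2016. arXiv:1512.06314.

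T. Leinster and E. Roff. The maximum entropy of a metric space. arXiv:1908.11184, 2019.

J. Lu and S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9, 1942.

T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In *ICML*, 2020. arXiv:2005.10242.

V. K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.

R. Zhao, Y. Chen, J. Zhang, Z. Zou, and T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

## A Glossary

| Symbol | Meaning |
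|---|---|
| $\mu_i$ | Law of the embedding of class $i$ |
| $\omega$ | Uniform probability measure on $\mathbb S^{d-1}$ |
| $k(u,v)$ | The kernel $e^{u^\top v/\tau}$ |
| $U_\mu(u)$ | The kernel density $\int k(u,v)\,d\mu(v)$ |
| $c$ | The constant value of $U_\omega$ |
| $Q(\eta)$ | The quadratic form $\iint k\,d\eta\,d\eta$ |
| $w\mu$ | The measure with density $w$ with respect to $\mu$ |

## B Proofs

### B.1 Proof for Section 3.2

**Lemma 1.** *Every Borel probability measure $\mu$ on $\mathbb S^{d-1}$ satisfies $\int\log U_\mu\,d\mu\ge\log c$, with equality if and only if $\mu=\omega$.*

*Proof.* The power series of $k(u,v)=\prod_{r=1}^d e^{u_rv_r/\tau}$ converges absolutely and uniformly for unit vectors $u,v$. Integrating it term by term gives, in multi-index notation and for every finite signed measure $\eta$,

$$Q(\eta)=\sum_{a\in\mathbb Z_{\ge0}^d}\frac1{\tau^{|a|}\,a!}\Big(\int u^a\,d\eta(u)\Big)^2\ \ge\ 0.\tag{2}$$

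Let $w=c/U_\mu$, a positive continuous function. Since $k$ is positive and symmetric, the bound $w(u)w(v)\le\frac12\big(w(u)^2+w(v)^2\big)$ gives

$$Q(w\mu)\le\int w^2\,U_\mu\,d\mu=c\int w\,d\mu.\tag{3}$$

Now expand $Q(w\mu-\omega)$ using $U_\omega=c$, then apply (3) and $1-w\le-\log w$:

$$0\le Q(w\mu-\omega)=Q(w\mu)-2c\int w\,d\mu+c\ \le\ c\int(1-w)\,d\mu\ \le\ c\int\log\frac{U_\mu}{c}\,d\mu.\tag{4}$$

This is the claimed inequality, and $\mu=\omega$ attains it.

Conversely, equality makes every step of (4) tight. The last step forces $w=1$ $\mu$-almost everywhere, so the first gives $Q(\mu-\omega)=0$. By (2), $\mu$ and $\omega$ agree on all polynomials. Polynomials are dense in $C(\mathbb S^{d-1})$, so $\mu=\omega$. $\square$

### B.2 Proof of Theorem 1

**The limit** Each expectation in (1), after subtracting the corresponding $\log n$, has the form

$$-\mathbb E[s_0]+\mathbb E\Big[\log\Big(\frac1n\sum_{j=0}^ne^{s_j}\Big)\Big],$$

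where $|s_j|\le1/\tau$ and $s_1,s_2,\dots$ are i.i.d. given $(x,y)$. The argument of the logarithm lies in $[e^{-1/\tau},2e^{1/\tau}]$. By the strong law, applied conditionally, it converges almost surely to $\mathbb E[e^{s_1}\mid x,y]$. Bounded convergence therefore gives the limit

$$-\mathbb E[s_0]+\mathbb E\big[\log\mathbb E[e^{s_1}\mid x,y]\big].$$

Apply this with weight $\alpha$ to $s_0=\sigma(x,x^+)$, $s_j=\sigma(x,x_j^-)$, and with weight $1-\alpha$ to $s_0=\sigma(x,x^{aug})$, $s_j=\sigma(x,x_j^+)$. The sum is $L_{align}+L_{uniform}+L_{neg}$. Each expectation involves only one of $n^+,n^-$, so this is a joint limit.

**The term $L_{align}$** For unit vectors, $-u^\top v=-1+\frac12\|u-v\|^2$. Hence

$$L_{align}(f)=-\frac1\tau+\frac{\alpha}{2\tau}\,\mathbb E\|f(x)-f(x^+)\|^2+\frac{1-\alpha}{2\tau}\,\mathbb E\|f(x)-f(x^{aug})\|^2\ \ge\ -\frac1\tau.$$

Equality holds if $f(x)=f(x^+)=f(x^{aug})$ almost surely, and for $0<\alpha<1$ only then. Since $x$ and $x^+$ are i.i.d. given $y$, this condition says that each class and its augmentations share one embedding.

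**The term $L_{uniform}$** Conditioning on the label gives

$$L_{uniform}(f)=\frac{1-\alpha}{K}\sum_{i=1}^K\int\log U_{\mu_i}\,d\mu_i.$$

Lemma 1, applied to each $\mu_i$, gives the bound and its equality case.

**The term $L_{neg}$** Let $m_i=\int u\,d\mu_i(u)$, so that $\|m_i\|\le1$. Jensen's inequality $\log\mathbb E e^Z\ge\mathbb EZ$, applied to the inner expectation, gives

$$L_{neg}(f)\ \ge\ \frac\alpha\tau\cdot\frac{\sum_{i\ne j}m_i^\top m_j}{K(K-1)}\ =\ \frac\alpha\tau\cdot\frac{\|\sum_im_i\|^2-\sum_i\|m_i\|^2}{K(K-1)}\ \ge\ -\frac{\alpha}{\tau(K-1)}.$$

If the classes collapse to a regular simplex, then $\sigma(x,x^-)=-\frac1{\tau(K-1)}$ almost surely, so equality holds.

Conversely, suppose that equality holds and $\alpha>0$. Then $\sum_im_i=0$ and every $\|m_i\|=1$. Thus $\int\|u-m_i\|^2\,d\mu_i=1-\|m_i\|^2=0$, so class $i$ collapses to $m_i$. For each $i$, equality in Jensen's inequality makes the $K-1$ numbers $m_i^\top m_j$, $j\ne i$, equal. They sum to $-1$, so each is $-1/(K-1)$, and the $m_i$ form a regular simplex. $\square$
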